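\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\mA}{\boldsymbol A}
\newcommand{\mB}{\boldsymbol B}
\newcommand{\mE}{\boldsymbol E}
\newcommand{\mH}{\boldsymbol H}
\newcommand{\mK}{\boldsymbol K}
\newcommand{\mR}{\boldsymbol R}
\newcommand{\mS}{\boldsymbol\Sigma}
\newcommand{\I}{\boldsymbol I}
\newcommand{\va}{\mathbf a}
\newcommand{\vu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\vmax}{v_n^{\max}}

\title{A Block-Size Barrier for Relaxed Uniform Sampling\\ in Randomized Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed uniform sampling emulates volume sampling in the block Kaczmarz method at the price of one factor: the ratio of the mean to the maximum squared volume of the $n$-row blocks. We ask how large $n$ can be before this ratio must be small, however the matrix is designed. For every real matrix with $N$ columns and at least $N^{3/2+\varepsilon}$ rows, and every $n\ge N^{3/4+\varepsilon}$, we prove that the ratio is at most $\exp(-n^2/N^{3/2+o(1)})$. The relaxed iteration then needs stretched-exponentially many steps from every starting point, even on a perfectly conditioned system. In the other direction, the ratio can tend to one for blocks of size $N^{2/3-\varepsilon}$. For blocks of size proportional to $N$ the two bounds meet, and the best possible ratio is $\exp(-N^{1/2+o(1)})$.
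\end{abstract}

\section{Introduction}

Row-action methods solve a large linear system by enforcing a few equations at a time, which suits highly overdetermined and streaming problems. When the equations are drawn at random, convergence can be read from the spectrum of the matrix, as Strohmer and Vershynin showed for single rows~\cite{SV}. For blocks of $n$ rows, the corresponding rule draws a block with probability proportional to its squared volume. Its rate is again spectral, and it becomes insensitive to large singular values as $n$ grows~\cite{RK,DY,EBK}.

Drawing such blocks is expensive. Entezari, Banerjee and Kalantari~\cite{EBK} therefore proposed to draw blocks uniformly and to move the volume into a relaxation parameter. This multiplies the guaranteed rate by $\bar v_n/\vmax$, the ratio of the mean to the maximum squared volume. In their small-scale experiments the ratio lies between $0.5$ and $1$. Since large blocks are the purpose of volume sampling, it is natural to ask how long this can last. For which $n$ can the $n$-row blocks of a tall matrix with $N$ columns have mean volume comparable to the maximum?

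We show that no sufficiently tall matrix has this property beyond $n=N^{3/4+o(1)}$. The result makes no assumption on the spectrum, the row norms or the coherence. The earlier bounds we know of count repeated vectors in a sample, and in general they separate the maximum from the mean only by a constant factor~\cite{PS,FNZ}. We obtain the factor $\exp(n^2/N^{3/2+o(1)})$. The reason is that a matrix can balance the angles between pairs of rows, but it cannot also balance the interactions among triples.

Section~\ref{sec:prelim} fixes notation and lists the tools we use. Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:discussion} discusses earlier work and what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\mA\in\mathbb R^{M\times N}$ have rank $N\ge3$ and rows $\va_1^T,\dots,\va_M^T$, and let $1\le n\le N$. A block $\mA_n$ of $n$ rows has squared volume $v_{\mA_n}:=\det(\mA_n\mA_n^T)$. We write $\bar v_n$ and $\vmax$ for its mean and maximum over the $\binom Mn$ blocks. For a consistent system $\mA\bx_\star=\mathbf b$, the method of~\cite{EBK} draws $\mA_n$ uniformly and sets
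\begin{equation}\label{eq:relaxed}
\bx_{k+1}:=\bx_k+\Big(1+\sqrt{1-v_{\mA_n}/\vmax}\Big)\mA_n^\dagger(\mathbf b_{\mA_n}-\mA_n\bx_k).
\end{equation}
Its mean squared error contracts at least by the factor $1-(\bar v_n/\vmax)\mu_n$, where $\mu_n$ is the rate parameter of volume sampling.

We write $e_k(\mS)$ for the $k$th elementary symmetric polynomial of the eigenvalues of $\mS$, and $L:=\log N$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le L^Cb$. All $o(\cdot)$ terms refer to $N\to\infty$, uniformly in the other data. We use four standard facts.

\begin{itemize}
\item[(F1)] \emph{Reverse hypercontractivity}~\cite{MOS}. Let $f\ge0$ be a function on a finite product probability space. Let $\mathcal T_\tau f$ be its conditional expectation when each coordinate is independently kept with probability $\tau$ and otherwise resampled. If $\tau\le1/2$, then $\E\log\mathcal T_\tau f\ge2\log\E\sqrt f$.
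\item[(F2)] \emph{Chernoff bound}~\cite{Tropp}. Consider a sum of independent positive semidefinite matrices of order at most $N$ and norm at most $1$. If its mean has norm at most $3$ and $L\ge3e$, then its norm exceeds $L$ with probability at most $N(3e/L)^L$.
\item[(F3)] \emph{Tails of quadratic polynomials}~\cite[Ch.~9]{OD}. If $P$ has degree at most two in independent random signs and $\E P^2\le1$, then $\Pr(|P|>t)\le Ce^{-ct}$.
\item[(F4)] \emph{Markov's polynomial inequality}. If $P$ has degree $q$ and $|P|\le B$ on an interval of length $\ell$, then $|P'|\le2q^2B/\ell$ there.
\end{itemize}

\section{Results}\label{sec:results}

\subsection{Large Blocks}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\mA$ with $M\ge2N$ and every $n\le N$,
\begin{equation}\label{eq:main}
\log\frac{\vmax}{\bar v_n}\ \ge\ \frac{n^2}{N^{3/2}\log^CN}-\frac{n^2}{M}-3\log N .
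\end{equation}
For $n=N$ and every $M\ge N$, the left side is at least $\min\{N^{1/2},(M-N)^{1/3}\}/\log^CN-3\log N$.
\end{theorem}

Some dependence on $M$ is necessary, since all blocks of the identity matrix have the same volume. The term $n^2/M$ is negligible once $M\ge N^{3/2+\varepsilon}$.

\subsection{Small Blocks}

\begin{theorem}\label{thm:upper}
For all $M\ge N\ge3$ and $n\le N$ there is a matrix $\mA$ with unit rows such that
\[
\log\frac{\vmax}{\bar v_n}\le \frac{C\,n^{3/2}\log N}{N}.
\]
\end{theorem}

For $M\ge N^{3/2+\varepsilon}$, the largest block size at which some matrix has $\vmax\le2\bar v_n$ therefore lies between $N^{2/3-o(1)}$ and $N^{3/4+o(1)}$. When $n$ is proportional to $N$, the two theorems determine the smallest value of $\log(\vmax/\bar v_n)$: it is $\sqrt N$ up to logarithmic factors.

\subsection{Relaxed Uniform Sampling}

The loss affects the iteration itself, and not only its guarantee.

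\begin{corollary}\label{cor:stall}
Fix $\varepsilon>0$ and let $N$ be sufficiently large. If $M\ge N^{3/2+\varepsilon}$ and $n\ge N^{3/4+\varepsilon}$, then for every $\mA$ and every $\bx_0$ the iterates~\eqref{eq:relaxed} satisfy
\[
\E\|\bx_k-\bx_\star\|^2\ge\tfrac12\|\bx_0-\bx_\star\|^2\qquad\text{for all }k\le\exp(N^{\varepsilon}).
\]
\end{corollary}

By comparison, if $\mA$ has orthonormal columns, then $\mu_n=n/N$ and volume sampling halves the mean squared error within $\lceil N/n\rceil$ steps.

\section{Proofs of the Main Results}\label{sec:proofs}

It is more convenient to sample with replacement. For a probability vector $p$, let $\hat v_n(p)$ be the expected squared volume of $n$ rows drawn independently from $p$. The Cauchy--Binet formula gives $\hat v_n(p)=n!\,e_n(\sum_ip_i\va_i\va_i^T)$. The key result holds for every $M$.

\begin{theorem}[Independent Sampling]\label{thm:iid}
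There is an absolute constant $C$ such that, for every $\mA$, $n$ and $p$,
\[
\hat v_n(p)\le N^3\exp\big(-\Gamma/\log^CN\big)\,\vmax,\qquad \Gamma:=n^2/N^{3/2}.
\]
\end{theorem}

Since $\hat v_n(p)\le\vmax$, we may enlarge $C$ and assume that $N$ is large and $\Gamma\ge L^3$. The proof exposes a random set of rows and then tilts the distribution of the others in response. No tilt can push the expected volume above $\vmax$. At first order this constrains pairs of rows, and at second order it constrains triples.

\subsection{A Potential for the Mean Volume}

For $\mS\succeq0$ define
\[
\Phi(\mS):=\inf_{\gamma>0}\big\{\log\det(\I+\mS/\gamma)+n\log\gamma\big\}=\inf_{\gamma>0}\log\sum_ke_k(\mS)\gamma^{n-k}.
\]
The sequence $e_k(\mS)$ is log-concave. When $\mS$ has rank at least $n$, the term $k=n$ is therefore the largest one for $\gamma=e_n/e_{n-1}$, and
\begin{equation}\label{eq:sandwich}
\log e_n(\mS)\le\Phi(\mS)\le\log e_n(\mS)+\log(N+1).
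\end{equation}
The function $\Phi$ is upper semicontinuous. Choose weights $m_i\ge0$ with sum $n$ that maximize its value at $\mS:=\sum_im_i\va_i\va_i^T$. By Carath\'eodory's theorem we may take at most $N^2$ of them to be positive. We discard the other rows and work in the range of $\mS$, whose dimension $r$ satisfies $n\le r\le N$. The symbol $\vmax$ keeps its original meaning. Put
\[
D:=\log\big(\vmax/\hat v_n(m/n)\big)+L\ \ge L .
\]
By~\eqref{eq:sandwich}, $\hat v_n(p)\le(N+1)\hat v_n(m/n)$ for every $p$. It thus suffices to prove $\Gamma\lesssim D$.

For any positive definite $\mS'$ of order $r$, let $\gamma(\mS')\ge0$ solve $\Tr\mS'(\mS'+\gamma\I)^{-1}=n$. Then $\nabla\Phi(\mS')=(\mS'+\gamma(\mS')\I)^{-1}$. If $r=n$, then $\gamma=0$ and $\Phi=\log\det$. At the optimal $\mS$ set
\[
\vu_i:=(\mS+\gamma\I)^{-1/2}\va_i,\qquad \mK:=\sum_im_i\vu_i\vu_i^T\preceq\I,\qquad \mH:=\I-\mK .
\]
Optimality makes all $\|\vu_i\|$ equal, and $\Tr\mK=n$, so $\|\vu_i\|=1$. Define
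\[
c_{ij}:=\vu_i^T\vu_j,\qquad d_{ij}:=\vu_i^T\mH\vu_j,\qquad\sigma:=\Tr(\mK\mH)\le n,\qquad\eta_i:=d_{ii}/\sigma,
\]
with $\eta_i:=0$ when $r=n$. From $0\preceq\mK\preceq\I$ we obtain
\begin{equation}\label{eq:facts}
\sum_jm_jc_{ij}^2\le1,\quad \sum_jm_jd_{ij}^2\le\sigma\eta_i\le1,\quad\sum_im_i\eta_i\le1,\quad\sigma\sum_im_i\eta_i^2\le1 .
\end{equation}

We need the second and third derivatives of $\Phi$ at $\mS$ in the directions $\va_i\va_i^T$. Differentiating the equation for $\gamma$ shows that its derivative in this direction is $\gamma\eta_i$. For $r>n$, the function being minimized is $\log\det(\mS+\gamma\I)-(r-n)\log\gamma$. As $\gamma$ is a stationary point, the second and third derivatives of $\Phi$ equal those of this function along the directions $(\va_i\va_i^T,\gamma\eta_i)$. With $\mB_i:=\vu_i\vu_i^T+\eta_i\mH$ and $\Tr\mH=r-n$, this gives, for every $r$,
\begin{align}
W_{ij}&:=-\Phi''_{ij}=\Tr(\mB_i\mB_j)-\eta_i\eta_j\Tr\mH=c_{ij}^2+\sigma\eta_i\eta_j,\notag\\
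T_{ijk}&:=\Phi'''_{ijk}=2\Tr(\mB_i\mB_j\mB_k)-2\eta_i\eta_j\eta_k\Tr\mH=2c_{ij}c_{jk}c_{ki}+\epsilon_{ijk}.\label{eq:third}
\end{align}
Expanding the trace, and using $\vu_i^T\mH^2\vu_i\le\sigma\eta_i$ and $0\le\Tr(\mH-\mH^3)\le2\sigma$, we find
\begin{equation}\label{eq:err}
|\epsilon_{ijk}|\le2\big(\eta_i|c_{jk}d_{jk}|+\eta_j|c_{ik}d_{ik}|+\eta_k|c_{ij}d_{ij}|\big)+6\sigma\eta_i\eta_j\eta_k .
\end{equation}

We regard arrays such as $W$ as kernels on $L^2(m)$, with $\langle X,W\rangle:=\sum_{i,j}m_im_jX_{ij}W_{ij}$. The kernel $W$ is positive semidefinite. For a vector $\xi$ we write $W(\xi):=\langle\xi\xi^T,W\rangle$ and $\mS[\xi]:=\sum_im_i\xi_i\va_i\va_i^T$.

\begin{lemma}[Cost of a Tilt]\label{lem:tilt}
If $\mS'\succeq\mS/2$ and $\|\xi\|_\infty\le1/4$, then
\[
\Phi(\mS'+\mS[\xi])\ge\Phi(\mS')+\Tr\big(\nabla\Phi(\mS')\mS[\xi]\big)-8W(\xi).
\]
\end{lemma}
\begin{proof}
For $r>n$, the function $\gamma(\cdot)$ is positive and homogeneous of degree one. The set $\{\gamma\ge1\}=\{\mS':\Tr\mS'(\mS'+\I)^{-1}\ge n\}$ is convex, so $\gamma$ is concave. The matrix inverse is convex and order-reversing, so $\mS'\mapsto\va^T\nabla\Phi(\mS')\va$ is convex for every $\va$. This also holds for $r=n$.

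Hence $\Phi'''[\va\va^T,\mE,\mE]\ge0$ for all symmetric $\mE$, which means that the quadratic form $-\Phi''$ decreases in the Loewner order of the base point. The segment from $\mS'$ to $\mS'+\mS[\xi]$ lies above $\mS/4$. By homogeneity, the form at $\mS/4$ takes the value $16W(\xi)$ on $\mS[\xi]$. Taylor's theorem gives the claim.
\end{proof}

\subsection{Response to a Random Sample}

Let $J$ be a Poisson sample containing row $i$ with mean multiplicity $2m_i$. Copies of a row count as distinct elements of $J$. Attach independent signs $y_j$ to these elements, and let $J^+$ consist of those with $y_j=1$. For $0\le\tau\le1/2$ define
\[
\mS_\tau:=(1-\tau)\mS+\frac{\tau}{1-\tau}\sum_{j\in J^+}\va_j\va_j^T,\qquad g_i(\tau):=\va_i^T\nabla\Phi(\mS_\tau)\va_i-1 .
\]

\begin{lemma}\label{lem:response}
If $\xi$ is any function of $(J,y)$ with $\|\xi\|_\infty\le1/4$, then
\[
\Big|\E\sum_im_i\xi_ig_i(\tau)\Big|\le4D+8\,\E W(\xi).
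\]
\end{lemma}
\begin{proof}
For a multiset of rows, let $f$ be its squared volume divided by $\vmax$ if it has $n$ elements, and $0$ otherwise. Form a multiset by keeping each element of $J^+$ with probability $\tau$ and adding a fresh Poisson sample with means $(1-\tau+\xi_i)m_i$. By Cauchy--Binet, the conditional expectation of $f$ is
\[
h(\xi)=(1-\tau)^{|J^+|}\,e^{-(1-\tau)n-\sum_im_i\xi_i}\;e_n(\mS_\tau+\mS[\xi])/\vmax .
\]
Since $h(\xi)\le1$, Lemma~\ref{lem:tilt} and~\eqref{eq:sandwich} give
\begin{equation}\label{eq:pointwise}
\sum_im_i\xi_ig_i(\tau)\le-\log h(0)+\log(N+1)+8W(\xi).
\end{equation}

To bound $-\E\log h(0)$, apply (F1) to $f$ on $q$ independent slots. Each slot holds row $i$ with probability $m_i/q$ and is otherwise empty. As $q\to\infty$, the law of the multiset converges to that of $J^+$, and $\mathcal T_\tau f$ converges to $h(0)$ on each multiset. Fatou's lemma and $\sqrt f\ge f$ yield
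\[
-\E\log h(0)\le-2\log\E f(J^+)=-2\log\Big(\frac{e^{-n}n^n}{n!}\cdot\frac{\hat v_n(m/n)}{\vmax}\Big)\le2D .
\]
Now take expectations in~\eqref{eq:pointwise}, for $\xi$ and for $-\xi$.
\end{proof}

To differentiate this estimate in $\tau$, we restrict to the event
\[
\mathcal E:=\Big\{|J|\le3n,\quad\Big\|\sum_{j\in J}\vu_j\vu_j^T\Big\|\le L,\quad\sum_{j\in J}\eta_j\le L\Big\}.
\]
It has probability $1-o(1)$. Indeed, $n\to\infty$ handles the first condition, (F2) applied conditionally on $|J|$ handles the second, and the last sum has mean at most $2$.

\begin{lemma}\label{lem:analytic}
On $\mathcal E$, each $g_i$ extends analytically to $|\tau|\le\tau_0:=c/L$, with $|g_i|\le5$.
\end{lemma}
\begin{proof}
Let $\mE:=-\tau\mK+\frac\tau{1-\tau}\sum_{j\in J^+}\vu_j\vu_j^T$. On $\mathcal E$ we have
\[
\|\mE\|\le C|\tau|L,\qquad\|\mH^{1/2}\mE\mH^{1/2}\|_*\le C|\tau|L\sigma,\qquad\|\mH^{1/2}\mE\|_F^2\le C|\tau|^2L^2\sigma,
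\]
where $\|\cdot\|_*$ is the nuclear norm. Writing $\gamma(\mS_\tau)=(1+\zeta)\gamma$, we obtain
\[
g_i=\vu_i^T(\I+\zeta\mH+\mE)^{-1}\vu_i-1 .
\]
If $r=n$, then $\mH=0$ and the claim follows. Otherwise $\zeta$ solves
\[
F(\tau,\zeta):=(1+\zeta)\Tr\big[\mH(\I+\zeta\mH+\mE)^{-1}\big]-\Tr\mH=0 .
\]
For $|\zeta|\le1/2$ put $\mR:=(\I+\zeta\mH)^{-1}$. Its eigenvalues have real part at least $2/3$, so $F(0,\zeta)=\zeta\Tr(\mH\mK\mR)$ has modulus at least $2\sigma|\zeta|/3$. The matrix $\mR$ commutes with $\mH$, and
\[
(\I+\zeta\mH+\mE)^{-1}=\mR-\mR\mE\mR+\mR\mE(\I+\zeta\mH+\mE)^{-1}\mE\mR .
\]
The bounds on $\mE$ therefore give $|F(\tau,\zeta)-F(0,\zeta)|\le C|\tau|L\sigma$.

For small $c$, Rouch\'e's theorem gives exactly one root in $|\zeta|<1/2$. It is simple, hence analytic in $\tau$. By conjugation symmetry it is real for real $\tau$, so it is the root that defines $g_i$. Finally, the inverse in $g_i$ has norm at most $4$.
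\end{proof}

\begin{lemma}[Test Inequality]\label{lem:test}
Let $k\in\{1,2\}$, and let $\nu$ range over the $k$-element subsets of $J$. Put $Z_{i\nu}:=W_{ij}$ for $\nu=\{j\}$ and $Z_{i\nu}:=T_{ijl}$ for $\nu=\{j,l\}$. Let $S_{i\nu}$ be an array that depends only on $J$, vanishes outside $\mathcal E$, and satisfies $\sum_\nu S_{i\nu}^2\le1$ for every $i$. Then
\[
\Big|\E\sum_{i,\nu}m_iS_{i\nu}Z_{i\nu}\Big|\lesssim D+\E\langle SS^T,W\rangle .
\]
\end{lemma}
\begin{proof}
Set $\tilde\xi_i:=(CL)^{-1}\sum_\nu S_{i\nu}\prod_{j\in\nu}y_j$. There are at most $N^2$ rows. For large $C$, (F3) shows that $\|\tilde\xi\|_\infty\le1/4$ except with probability $N^{-10}$. Let $\xi:=\tilde\xi$ when this bound holds and $\xi:=0$ otherwise. Then $\E W(\xi)\le\E\langle SS^T,W\rangle$.

The function $\varphi(\tau):=\E\sum_im_i\xi_ig_i(\tau)$ is analytic and bounded by $2n$ on $|\tau|\le\tau_0$. By Lemma~\ref{lem:response}, it is bounded by $B:=4D+8\E\langle SS^T,W\rangle$ on $[0,\tau_0]$. Its Taylor polynomial of degree $O(L)$ approximates it within $1$ on $[0,\tau_0/2]$. Applying (F4) $k$ times to this polynomial gives $|\varphi^{(k)}(0)|\lesssim B$.

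Cauchy's estimate gives $|g_i^{(k)}(0)|\lesssim1$ on $\mathcal E$. By Cauchy--Schwarz, replacing $\xi$ with $\tilde\xi$ therefore changes $\varphi^{(k)}(0)$ by $o(1)$. Finally,
\[
\frac{d\mS_\tau}{d\tau}\Big|_{0}=-\mS+\sum_{j\in J}\frac{1+y_j}2\va_j\va_j^T,
\]
and the second derivative is also affine in $y$. Thus the coefficient of $\prod_{j\in\nu}y_j$ in $g_i^{(k)}(0)$ is $(-1)^kZ_{i\nu}/2$. Averaging over the signs proves the claim.
\end{proof}

\subsection{Pairs of Rows}

Let $\mathcal X$ be the set of symmetric kernels $X$ with $|X_{ij}|\le1$, with $\sum_jm_jX_{ij}^2\le1$ for each $i$, and with operator norm at most $1$ on $L^2(m)$. This set is closed under operator squaring. It contains
\begin{itemize}
\item[(a)] every positive semidefinite kernel whose norm and diagonal entries are at most $1$;
\item[(b)] every symmetric kernel with $0\le X_{ij}\le1$ and $\sum_jm_jX_{ij}\le1$, by the Schur test.
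\end{itemize}

\begin{lemma}\label{lem:pairs}
The quantity $\alpha:=\max_{X\in\mathcal X}\langle X,W\rangle$ satisfies $\alpha\lesssim D$.
\end{lemma}
\begin{proof}
We may assume $\alpha\ge100$. Let $X$ attain the maximum, and put $z_j:=\sum_im_iX_{ij}W_{ij}$. Then $\sum_jm_jz_j=\alpha$, and $|z_j|\le2$ by~\eqref{eq:facts}. The sum $\sum_{j\in J}|z_j|$ has mean at least $2\alpha$ and variance at most twice its mean. By Chebyshev's inequality it is at least $\alpha$ with probability at least $0.9$. By (F2), $\sum_{j\in J}X_{ij}^2\le L$ for all $i$ with probability $1-o(1)$.

On the intersection of these two events with $\mathcal E$, let $S_{ij}:=\rho\,\mathrm{sign}(z_j)X_{ij}$, where $0<\rho\le1/L$. Elsewhere let $S:=0$. Since $X^2\in\mathcal X$,
\[
\E\langle SS^T,W\rangle\le2\rho^2\langle X^2,W\rangle\le2\rho^2\alpha .
\]
Lemma~\ref{lem:test} gives $\rho\alpha/2\le\Lambda(D+2\rho^2\alpha)$, where $\Lambda=L^C\ge L$. The choice $\rho=1/(8\Lambda)$ yields $\alpha\le32\Lambda^2D$.
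\end{proof}

\subsection{Triples of Rows}

If $\alpha>\Gamma/L^3$, then Lemma~\ref{lem:pairs} already gives $\Gamma\lesssim D$. We therefore assume $\alpha\le\Gamma/L^3$. Put $s:=\Gamma/n=n/N^{3/2}$. Call a pair $(i,j)$ \emph{heavy} if $c_{ij}^2>s$ and \emph{light} otherwise, and write $m(I):=\sum_{i\in I}m_i$.

The dimension enters through the Welch bound~\cite{Welch}: for all $f_j\ge0$,
\begin{equation}\label{eq:welch}
\sum_{j,k}m_jm_kf_jf_kc_{jk}^2=\Big\|\sum_jm_jf_j\vu_j\vu_j^T\Big\|_F^2\ge\frac1N\Big(\sum_jm_jf_j\Big)^2 .
\end{equation}

\begin{lemma}[Light Triangles]\label{lem:triangles}
There are a set $G$ of rows and a set $\mathcal P$ of two-element subsets of $J$, both depending on $J$, with the following properties. The set $G$ is empty outside $\mathcal E$, and $\E\,m(G)\ge cn$. For $i\in G$ and $\{j,k\}\in\mathcal P$, all three pairs among $i,j,k$ are light. For $i\in G$,
\[
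\kappa_i^2:=\sum_{\{j,k\}\in\mathcal P}c_{ij}^2c_{jk}^2c_{ki}^2\ge s^2/128 .
\]
\end{lemma}
\begin{proof}
Among the kernels of type (b) supported on heavy pairs, choose $X$ to maximize $\sum m_im_jX_{ij}$. Since $W_{ij}\ge c_{ij}^2$, we have $\sum m_im_jX_{ij}c_{ij}^2\le\alpha$, and hence $\sum m_im_jX_{ij}\le\alpha/s=o(n)$. Let $I$ be the set of rows with $\sum_jm_jX_{ij}<1$. Then $m(I)=n-o(n)$. By maximality, $X_{ij}=1$ for every heavy pair in $I\times I$. Summing over these pairs,
\begin{equation}\label{eq:heavy}
\sum_{\rm heavy}m_im_jc_{ij}^2\le\alpha,\qquad\sum_{\rm heavy}m_im_j=o(n).
\end{equation}

Let $w_{ij}:=c_{ij}^2$ for light pairs in $I\times I$ and $w_{ij}:=0$ otherwise. Let $I_0$ be the set of $i\in I$ with $\sum_jm_jw_{ij}<n/(8N)$. Applying~\eqref{eq:welch} to its indicator gives
\[
m(I_0)^2/N\le m(I_0)\,n/(8N)+\alpha .
\]
Since $\alpha=o(n^2/N)$, this forces $m(I_0)<n/4$. For $i\in I\setminus I_0$ choose $0\le f_{ij}\le w_{ij}$ with $\sum_jm_jf_{ij}=n/(8N)$. Then~\eqref{eq:welch} gives
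\[
\sum_{j,k}m_jm_kf_{ij}f_{ik}c_{jk}^2\ge\frac{n^2}{64N^3}=\frac{s^2}{64}.
\]
By~\eqref{eq:facts}, $\sum_im_if_{ij}f_{ik}\le s$. So by~\eqref{eq:heavy}, the heavy pairs $(j,k)$ contribute at most $s\alpha=o(ns^2)$ to these sums in total, when row $i$ is weighted by $m_i$. Consequently, on a set of rows of weight at least $n/2$,
\[
\theta_i:=\sum_{j,k}m_jm_kf_{ij}f_{ik}w_{jk}\ge s^2/128 .
\]

Fix such a row $i$ and write $t_{jk}:=f_{ij}f_{ik}w_{jk}$. The sum $Y_i:=\sum_{\{j,k\}\subset J}t_{jk}$ has mean $2\theta_i$. As $t_{jk}\le s^3$ and $\sum_k2m_kt_{jk}\le s^2/4$, its variance is
\[
\sum_j2m_j\Big(\sum_k2m_kt_{jk}\Big)^2+2\sum_{j,k}m_jm_kt_{jk}^2\le3s^2\theta_i\le384\,\theta_i^2 .
\]
The Paley--Zygmund inequality gives $\Pr(Y_i\ge\theta_i)\ge c$.

Let $\mathcal P$ consist of the light pairs of elements of $J$ whose rows lie in $I$, so that $\kappa_i^2\ge Y_i$. On $\mathcal E$, let $G$ consist of the rows $i$ above that satisfy $Y_i\ge\theta_i$ and form no heavy pair with an element of $J$ lying in $I$. By~\eqref{eq:heavy} and $\Pr(\mathcal E)=1-o(1)$, the last condition and the restriction to $\mathcal E$ remove expected weight $o(n)$.
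\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Define $S^0_{i,jk}:=c_{ij}c_{jk}c_{ki}/\kappa_i$ for $i\in G$ and $\{j,k\}\in\mathcal P$, and zero elsewhere. Its rows in $G$ have unit norm. Regard it as an operator from $\mathbb R^{\mathcal P}$ to $L^2(m)$, with singular values $\varsigma_a$ and left singular vectors $\phi_a$. We first show that the large singular values carry little weight.

Put $\lambda_i:=s/(12\kappa_i)\in[0,1]$ on $G$ and $\lambda_i:=0$ elsewhere. For $\phi\in L^2(m)$ let $\mB:=\sum_im_i\lambda_i\phi_i\vu_i\vu_i^T$. The pairs in $\mathcal P$ are light, so on $\mathcal E$,
\[
\|(S^0)^*\phi\|^2=\frac{144}{s^2}\sum_{\{j,k\}\in\mathcal P}c_{jk}^2(\vu_j^T\mB\vu_k)^2\le\frac{144L^2}{s}\|\mB\|_F^2\le\frac{144L^2}sW(\lambda\phi),
\]
where $\lambda\phi$ is the entrywise product. For every $i$ we have $\sum_{\varsigma_a>1}\phi_a(i)^2\le\sum_a\varsigma_a^2\phi_a(i)^2\le1$. Hence the kernel $\sum_{\varsigma_a>1}(\lambda\phi_a)(\lambda\phi_a)^T$ is of type (a), and
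\begin{equation}\label{eq:top}
\sum_{\varsigma_a>1}\varsigma_a^2\le144L^2\alpha/s=o(n).
\end{equation}

Let $S$ be obtained from $S^0$ by deleting the singular values above $1$. This multiplies $S^0$ on the right by an orthogonal projector. The rows $S_i$ therefore have norm at most $1$ and satisfy $\langle S_i,S^0_i\rangle=\|S_i\|^2$. The kernel $SS^T$ is of type (a), so $\langle SS^T,W\rangle\le\alpha$. The main term of~\eqref{eq:third} contributes
\[
\sum_{i\in G}\sum_{\{j,k\}\in\mathcal P}2m_iS_{i,jk}c_{ij}c_{jk}c_{ki}=2\sum_{i\in G}m_i\kappa_i\|S_i\|^2\ge\frac s6\big(m(G)-o(n)\big),
\]
by~\eqref{eq:top}. Its expectation is at least $c\,sn=c\,\Gamma$.

For the remainder, all inner products $c_{ij},c_{jk},c_{ki}$ on the support of $S$ have modulus at most $\sqrt s$. An expected sum over ordered pairs of distinct elements of $J$ equals the corresponding sum with weights $4m_jm_k$. Thus~\eqref{eq:err} and~\eqref{eq:facts} give
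\[
\E\Big[\mathbf 1_{i\in G}\sum_{\{j,k\}\in\mathcal P}\epsilon_{ijk}^2\Big]\le C\big(sn\,\eta_i^2+s\eta_i+\eta_i^2\big).
\]
We have $\sum_im_i\eta_i\le1$ and $\sum_im_i\sqrt{\eta_i}\le\sqrt n$. By Cauchy--Schwarz, the remainder contributes at most $C(1+\sqrt{sn})=o(\Gamma)$ in expectation.

Lemma~\ref{lem:test} with $k=2$ now gives $\Gamma\lesssim D+\alpha$, and Lemma~\ref{lem:pairs} gives $\Gamma\lesssim D$.
\end{proof}

\subsection{Blocks of Distinct Rows}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For uniform $p$ and $M\ge2N$,
\[
\hat v_n(p)=\bar v_n\prod_{k<n}(1-k/M)\ge\bar v_ne^{-n^2/M}.
\]
Hence~\eqref{eq:main} follows from Theorem~\ref{thm:iid}.

For $n=N$, let $d:=\lfloor\min\{N,(M-N)^{2/3}/(2L^C)\}\rfloor$, with $C$ as in~\eqref{eq:main}. If $d<3$, the claim is trivial after enlarging $C$. Otherwise, averaging gives $N-d$ rows whose completions to a block have mean squared volume at least $\bar v_N$. Project the other rows onto the orthogonal complement of these. The result is an $(M-N+d)\times d$ matrix of rank $d$, whose ratio of maximum to mean squared $d$-volume is at most $v_N^{\max}/\bar v_N$. By~\eqref{eq:main}, the logarithm of that ratio is at least $\sqrt d/(2L^C)-3L$. Enlarging $C$ completes the proof.
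\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stall}]
Let $\boldsymbol P$ be the orthogonal projector onto the row space of the sampled block. Then~\eqref{eq:relaxed} gives
\[
\|\bx_{k+1}-\bx_\star\|^2=\|\bx_k-\bx_\star\|^2-\frac{v_{\mA_n}}{\vmax}\|\boldsymbol P(\bx_k-\bx_\star)\|^2\ge\Big(1-\frac{v_{\mA_n}}{\vmax}\Big)\|\bx_k-\bx_\star\|^2 .
\]
By independence, the mean squared error after $k$ steps is at least $1-k\bar v_n/\vmax$ times its initial value. Theorem~\ref{thm:main} gives $\bar v_n/\vmax\le\exp(-N^{2\varepsilon-o(1)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First let $M\le N^2$, and draw the rows independently and uniformly from the unit sphere. The squared volume $v$ of a fixed block is a product of independent $\mathrm{Beta}(\frac{N-k}2,\frac k2)$ variables, $1\le k<n$. For an integer $t\ge1$,
\[
\frac{\E v^t}{(\E v)^t}=\prod_{k<n}\prod_{j<t}\Big(1+\frac{2jk}{(N+2j)(N-k)}\Big)\le e^{t(t-1)\beta},\qquad\beta:=\sum_{k<n}\frac{k}{N(N-k)}\le\frac{Cn^2L}{N^2}.
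\]
Therefore $\E\vmax\le M^{n/t}e^{(t-1)\beta}\,\E\bar v_n$. With $t=\lceil N/\sqrt n\rceil$, the factor is at most $\exp(Cn^{3/2}L/N)$, and some realization satisfies the same inequality.

For $M>N^2$, draw $M$ rows with replacement from such a matrix with $N^2$ rows. The maximum does not increase, and the mean decreases in expectation by a factor no smaller than $e^{-n^2/N^2}$. Choose a realization that attains this bound, and perturb it slightly if needed to restore rank $N$.
\end{proof}

\section{Related Work and Discussion}\label{sec:discussion}

The ratio $\bar v_n/\vmax$ enters the analysis of projection methods in~\cite{EBK}, where it is evaluated on test matrices. The closest earlier bounds come from convex geometry. Suppose unit vectors with weights $p_i$ have second moment $\I/N$. The Dvoretzky--Rogers lemma~\cite{DR} selects $N$ of them with squared volume at least $\hat v_N(p)=N!/N^N$. Pe{\l}czy\'nski and Szarek~\cite{PS} improved this by a factor that tends to $e$, and they showed that the exponential order is correct. Fodor, Nasz\'odi and Zarn\'ocz~\cite{FNZ} explained that factor as the effect of repeated draws from at most $N(N+1)/2$ vectors. Gonz\'alez Merino and Schymura~\cite{GMS} treated volumes of lower dimension. Theorem~\ref{thm:iid} gives a superpolynomial factor for every $n\ge N^{3/4+\varepsilon}$, and it requires neither equal norms nor isotropy.

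In frame theory, Cahill and Casazza~\cite{CC} showed that a Parseval frame whose $n$-subsets all have equal volume, for some $n\ge2$, is equiangular. They suspected that such frames are rare for $n>2$. Theorem~\ref{thm:main} is an approximate counterpart for large $n$: the volumes cannot even be nearly equal.

Several ingredients of the proof are borrowed. Exposing part of a set at random and choosing the rest in response is the discrepancy method of Erd\H os and Spencer~\cite{ES}. Independent sampling from optimal weights underlies Nikolov's algorithm for large subdeterminants~\cite{Nikolov}. The Hessian monotonicity in Lemma~\ref{lem:tilt} parallels G\"uler's results on hyperbolic barriers~\cite{Guler}. The additional step here is Lemma~\ref{lem:pairs}, in which the cost of a tilt is bounded by the same quantity as its gain. This removes the need for any incoherence assumption.

The obstruction applies to rejection as well as relaxation. Suppose a sampler proposes $n$ independent rows from a positive distribution $p$, and then accepts or rejects the whole block so as to produce an exact volume sample. Its acceptance probability is at most $\hat v_n(p)/\vmax$ for the rescaled rows $\va_i/\sqrt{p_i}$. By Theorem~\ref{thm:iid}, no choice of $p$, including leverage scores, makes it efficient for $n\ge N^{3/4+\varepsilon}$. Samplers that accept rows one at a time are not affected, and neither is unrelaxed uniform sampling.

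Our results are asymptotic and do not conflict with the experiments in~\cite{EBK}, which use $n\le40$. That paper also suggests replacing $\vmax$ by a running maximum. Corollary~\ref{cor:stall} applies to that variant once the true maximum has been encountered, but it says nothing about the preceding phase, which may be very long.

Two questions remain open. We have not determined the critical exponent within the interval $[2/3,3/4]$. For matrices with fewer than about $N^{3/2}$ rows, we have proved a universal loss only at $n=N$.

\end{document}
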